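# A short proof of the decomposition theorem for multi-agent influence diagrams

Claude

*Autonomous unpublished manuscript*

**Abstract**

Koller and Milch (2003) proved that a Nash equilibrium of a finite multi-agent influence diagram (MAID) with perfect recall can be assembled in stages: start from a fully mixed strategy profile, and solve the strongly connected components of the relevance graph in topological order. We give a short proof, which treats each component as a unit by conditioning on the variables that all of its decisions observe. Perfect recall serves only to ensure that each stage has a solution. Thus, in any finite MAID, a run that finds an exact equilibrium at every stage ends in a Nash equilibrium. We also give short proofs that s-reachability is sound for strategic relevance, and that it is complete when all chance and decision variables have at least two values.

*JEL classification:* C72; D82

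## 1. Introduction

A large game is easier to solve when it can be taken apart. The multi-agent influence diagrams of Koller and Milch (2003) allow the parts to be read from a graph. A criterion called *s-reachability* identifies the decision rules that can matter to an agent who is optimizing a given decision. It defines a *relevance graph* on the decisions, and each strongly connected component of this graph gives a smaller game. The main theorem of Koller and Milch, their Theorem 6.2, says that under perfect recall, solving these games in order from a fully mixed starting profile produces a Nash equilibrium of the whole game.

The difficulty is that s-reachability concerns one decision at a time, while an agent may deviate at several decisions of a component at once. Koller and Milch use perfect recall to order those decisions. They then remove them one by one in an induction, repairing decision rules on events of probability zero as they go.

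In this paper, we show that none of this is needed. Consider the variables observed by *every* decision in a component. Given their values, the payoffs that an agent can affect within the component do not depend on the rules of components solved later. We prove this by joining two walks in the diagram. Moreover, since all the decisions see these variables, an agent can optimize separately for each of their values. A component therefore behaves like a single decision, and the theorem follows by ordinary backward induction.

The only outside result in this argument is the soundness of d-separation, on which the original proof also rests. No assumption on recall enters, so the conclusion holds in every finite MAID, provided that each small game encountered has an equilibrium. Under perfect recall, the classical theorems of Nash and Kuhn supply these equilibria.

Sections 2 and 3 contain the background and definitions. Section 4 proves three lemmas on common observations, and Section 5 deduces the main theorem. Section 6, which the main theorem does not use, treats the soundness and completeness of s-reachability. Section 7 compares the argument with earlier work, and Section 8 describes its limits.

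## 2. Bayesian networks

Consider a finite directed acyclic graph whose nodes are variables with finite domains. We write $Pa(X)$ for the parents of $X$, and $Fa(X)=Pa(X)\cup\{X\}$. Each node counts as one of its own descendants. A *Bayesian network* gives each node a conditional probability distribution (CPD), and assigns to an outcome $\mathbf v$ the probability

$$P(\mathbf v)=\prod_X \Pr\big(\mathbf v_X\mid \mathbf v_{Pa(X)}\big). \tag{1}$$

An interior node of a path is a *collider* if both adjacent edges of the path point into it. The path is *active* given a set $\mathbf S$ if every collider has a descendant in $\mathbf S$ and no other node of the path lies in $\mathbf S$.

**Theorem 2.1** (Soundness of d-separation; Verma and Pearl, 1990; Geiger et al., 1990). *Let $\mathbf X,\mathbf Y,\mathbf S$ be disjoint sets of nodes in a Bayesian network. If no path between $\mathbf X$ and $\mathbf Y$ is active given $\mathbf S$, then $\mathbf X$ and $\mathbf Y$ are conditionally independent given $\mathbf S$.*

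Walks are easier to join than paths, so we use a standard reformulation (Studený, 1998, Section 5.1; see also Shachter, 1998). For a node $R$, let $\widehat R$ be a new node whose only edge is $\widehat R\to R$.

**Definition 2.1.** A *walk* from $\widehat R$ to $U$ is a sequence $\widehat R,X_1,\dots,X_r$ in which consecutive nodes are adjacent, $X_1=R$, and $X_r=U$. The $X_i$ are nodes of the original graph and may repeat. The walk is *$\mathbf S$-open* if, for each $i<r$, it has a collider at position $i$ exactly when $X_i\in\mathbf S$.

**Lemma 2.1.** *Let $U\notin\mathbf S$. There is an active path from $\widehat R$ to $U$ given $\mathbf S$ if and only if there is an $\mathbf S$-open walk from $\widehat R$ to $U$.*

**Proof.** At each collider of an active path that lies outside $\mathbf S$, insert a detour down a shortest directed path to $\mathbf S$ and back. The result is an open walk.

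Conversely, an open walk satisfies the two conditions defining an active path. Take a shortest walk that satisfies them. If $X_i=X_j$ with $i<j$, delete $X_{i+1},\dots,X_j$. Only the merged position needs checking, and only when $j<r$. If it is a noncollider, so was one of the two old positions, and $X_i\notin\mathbf S$. If it is a collider, follow the old walk from position $i$ for as long as its edges point forward. By acyclicity we stop at a collider before position $j$, so $X_i$ has a descendant in $\mathbf S$. Either way minimality is contradicted, so the walk is a path. □

## 3. Multi-agent influence diagrams

The notions in this section are those of Koller and Milch (2003).

A *MAID* is a finite directed acyclic graph of chance, decision and utility variables, all with finite domains. Each decision and each utility variable belongs to one agent. Those of agent $a$ form the sets $\mathcal D_a$ and $\mathcal U_a$. Chance variables have fixed CPDs. Utility variables have no children, and each is a real-valued function of its parents.

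A *decision rule* for $D$ is a CPD for $D$ given $Pa(D)$. It is *fully mixed* if all its entries are positive. A *strategy profile* $\sigma$ gives a rule to every decision, and so defines a distribution $P_\sigma$ by (1). The payoff $\mathrm{EU}_a(\sigma)$ is the expectation of $\sum_{U\in\mathcal U_a}U$ under $P_\sigma$. If $\tau$ gives rules to a set $\mathcal B$ of decisions, then $(\sigma_{-\mathcal B},\tau)$ is the profile that follows $\tau$ on $\mathcal B$ and $\sigma$ elsewhere.

**Definition 3.1.** Rules $\tau$ for $\mathcal B\subseteq\mathcal D_a$ are *optimal for* $\sigma$ if they maximize $\mathrm{EU}_a(\sigma_{-\mathcal B},\cdot)$. A profile $\sigma$ is a *Nash equilibrium* if its restriction to each $\mathcal D_a$ is optimal for $\sigma$.

Optimal rules always exist, by compactness. For $D\in\mathcal D_a$, let $\mathcal U_D$ be the set of descendants of $D$ in $\mathcal U_a$.

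**Definition 3.2.** A decision $D'$ is *s-reachable* from a decision $D$ if some path from $\widehat{D'}$ to a node of $\mathcal U_D$ is active given $Fa(D)$. The *relevance graph* has the decisions as nodes, and has an edge $D'\to D$ exactly when $D'$ is s-reachable from $D$. Its maximal strongly connected sets are called *components*.

By Lemma 2.1, we may replace the active path in this definition with an $Fa(D)$-open walk.

## 4. Common observations

Throughout this section, $\mathcal C$ is a nonempty set of decisions that induces a strongly connected subgraph of the relevance graph. It may be a component or a single decision.

**Definition 4.1.** The *common observations* of $\mathcal C$ are the variables in

$$\mathbf Z=\bigcap_{D\in\mathcal C}Pa(D).$$

A decision is *remote* from $\mathcal C$ if it lies outside $\mathcal C$ and is s-reachable from no member of $\mathcal C$.

We write $\mathbf z$ for an instantiation of $\mathbf Z$. If $\mathbf Z$ is empty, it has one instantiation, of probability 1.

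**Example 4.1.** A supplier, observing nothing, posts a price $R$. A retailer places orders $D_1$ and $D_2$ through two branches, each of which sees the price but not the other order. The retailer's utility $U$ has parents $R,D_1,D_2$. Then $\mathcal C=\{D_1,D_2\}$ is a component, $\mathbf Z=\{R\}$, and $R$ is remote from $\mathcal C$. If only the first branch saw the price, $R$ could not be remote. The walk $\widehat{D_1}\to D_1\to U$, which makes $D_1$ s-reachable from $D_2$, would extend to an open walk $\widehat R\to R\to D_1\to U$.

### 4.1. Separation

The extension in this example works in general, and it is the key step of the paper.

**Lemma 4.1.** *If $R$ is remote from $\mathcal C$ and $D_0\in\mathcal C$, there is no $\mathbf Z$-open walk from $\widehat R$ to a node of $\mathcal U_{D_0}$.*

**Proof.** Suppose there is such a walk, and put $\mathbf F=\big(\bigcup_{D\in\mathcal C}Fa(D)\big)\setminus\mathbf Z$. For every node $Y\notin\mathbf F$ and every $D\in\mathcal C$,

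$$Y\in\mathbf Z\iff Y\in Fa(D). \tag{2}$$

The walk must meet $\mathbf F$, since otherwise it would be $Fa(D_0)$-open and $R$ would not be remote. Let $X$ be its first node in $\mathbf F$.

We claim that $X\notin\mathcal C$. Otherwise $X\ne R$, so $X$ is preceded by a node $Y\notin\mathbf F$ of the diagram. If $Y\to X$, then $Y$ is a noncollider that lies in $\mathbf Z$ by (2), which is impossible. If $Y\leftarrow X$, follow the arrows from $X$ toward the start of the walk. As the first edge is $\widehat R\to R$, we reach a collider. This collider is a descendant of $X$ and lies in $\mathbf Z\subseteq Pa(X)$, contrary to acyclicity.

Thus $X$ is a parent of some members of $\mathcal C$, but not of all. By strong connectivity, some edge $D'\to D$ of the relevance graph within $\mathcal C$ has $X\in Pa(D')$ and $X\notin Pa(D)$. Since $X\notin\mathcal C$, we have $X\notin Fa(D)$.

Take an $Fa(D)$-open walk from $\widehat{D'}$ to some $U'\in\mathcal U_D$, and replace its first node by the part of our walk up to $X$:

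$$\widehat R\to R\ \cdots\ X\to D'\ \cdots\ U'.$$

This walk is $Fa(D)$-open. Before $X$, this follows from (2). The node $X$ is a noncollider outside $Fa(D)$. From $D'$ onward the colliders are unchanged, because $X\to D'$ has replaced $\widehat{D'}\to D'$. So $R$ is s-reachable from $D$, a contradiction. □

We pass from the graph to probabilities in the usual way (Geiger et al., 1990).

**Lemma 4.2.** *Suppose that $\sigma$ and $\sigma'$ differ only at decisions remote from $\mathcal C$, and that both give $\mathbf z$ positive probability. Then $P_\sigma(U\mid\mathbf z)=P_{\sigma'}(U\mid\mathbf z)$ for all $D\in\mathcal C$ and $U\in\mathcal U_D$.*

**Proof.** For each remote $R$, make $\widehat R$ an independent fair coin. Let $R$ follow $\sigma$ on heads and $\sigma'$ on tails, and let the other decisions follow their common rules. A path from one coin to $U$ cannot pass through another, so by Lemmas 4.1 and 2.1 no such path is active given $\mathbf Z$. By Theorem 2.1, $U$ is independent of the vector of coins given $\mathbf Z$. Conditioning on all heads gives $P_\sigma$, and conditioning on all tails gives $P_{\sigma'}$. □

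### 4.2. Optimization

Fix an agent $a$. Put $\mathcal B=\mathcal C\cap\mathcal D_a$, and let $W$ be the sum of the variables in $\bigcup_{D\in\mathcal B}\mathcal U_D$.

Summing the descendants of $\mathcal B$ out of (1), from last to first, shows that the rules on $\mathcal B$ do not affect the distribution of the remaining variables. These include $a$'s utility variables that do not occur in $W$. By acyclicity, they also include $\mathbf Z$. So for any rules $\tau$ on $\mathcal B$ and any $\mathbf z$ with $P_\sigma(\mathbf z)>0$, we may define

$$v_\sigma(\tau,\mathbf z)=\mathbb E_{(\sigma_{-\mathcal B},\tau)}[\,W\mid\mathbf z\,],$$

and we have

$$\mathrm{EU}_a(\sigma_{-\mathcal B},\tau)=c_\sigma+\sum_{\mathbf z:\,P_\sigma(\mathbf z)>0}P_\sigma(\mathbf z)\,v_\sigma(\tau,\mathbf z), \tag{3}$$

where $c_\sigma$ does not depend on $\tau$.

**Lemma 4.3.** *Rules $\tau$ on $\mathcal B$ are optimal for $\sigma$ if and only if they maximize $v_\sigma(\cdot,\mathbf z)$ for every $\mathbf z$ with $P_\sigma(\mathbf z)>0$.*

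**Proof.** Sufficiency follows from (3). Conversely, suppose $v_\sigma(\tau',\mathbf z)>v_\sigma(\tau,\mathbf z)$ for one such $\mathbf z$. Every decision in $\mathcal B$ observes $\mathbf Z$, so the agent can follow $\tau'$ when $\mathbf Z=\mathbf z$ and $\tau$ otherwise. By (1), this raises the term for $\mathbf z$ in (3) and leaves the others unchanged. Hence $\tau$ is not optimal. □

## 5. Computing equilibria by components

List the components as $\mathcal C_1,\dots,\mathcal C_m$ in topological order. This means that no edge of the relevance graph leads from a later component to an earlier one. Equivalently, all decisions in $\mathcal C_{i+1},\dots,\mathcal C_m$ are remote from $\mathcal C_i$. The following procedure is Algorithm 6.2 of Koller and Milch.

**Algorithm 5.1.**

1. Choose a profile $\sigma^0$ all of whose rules are fully mixed.
2. For $i=1,\dots,m$, form the *stage game* by turning every decision outside $\mathcal C_i$ into a chance variable, with its rule in $\sigma^{i-1}$ as CPD. Choose a Nash equilibrium $\tau^i$ of this game, and put $\sigma^i=(\sigma^{i-1}_{-\mathcal C_i},\tau^i)$.
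3. Return $\sigma^m$.

**Theorem 5.1.** *In any MAID, if a run of Algorithm 5.1 finds a Nash equilibrium at every stage, then its output $\sigma^m$ is a Nash equilibrium of the MAID.*

**Proof.** Fix an agent $a$ and a profile $\pi^0$ that differs from $\sigma^m$ only on $\mathcal D_a$. Let $\pi^i$ follow $\sigma^m$ on $\mathcal C_1,\dots,\mathcal C_i$ and $\pi^0$ elsewhere. Since $\pi^m=\sigma^m$, it suffices to prove $\mathrm{EU}_a(\pi^{i-1})\le\mathrm{EU}_a(\pi^i)$ for each $i$.

Apply Section 4 with $\mathcal C=\mathcal C_i$, and let $\tau$ be the restriction of $\sigma^m$ to $\mathcal B=\mathcal C_i\cap\mathcal D_a$. By step 2, $\tau$ is optimal for $\sigma^i$.

The profiles $\sigma^i$ and $\pi^i$ differ only on later components. These are remote from $\mathcal C_i$, and $\sigma^i$ is fully mixed on them. Let $P_{\pi^i}(\mathbf z)>0$. Full mixing and (1) give $P_{\sigma^i}(\mathbf z)>0$. Applying Lemma 4.2 to $(\sigma^i_{-\mathcal B},\tau')$ and $(\pi^i_{-\mathcal B},\tau')$ gives

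$$v_{\sigma^i}(\tau',\mathbf z)=v_{\pi^i}(\tau',\mathbf z)\qquad\text{for all rules }\tau'\text{ on }\mathcal B.$$

By Lemma 4.3, $\tau$ maximizes the left side, and hence the right side. This holds for every such $\mathbf z$, so the same lemma shows that $\tau$ is optimal for $\pi^i$. But $\pi^i$ uses $\tau$ on $\mathcal B$, and $\pi^{i-1}$ differs from $\pi^i$ only there. Hence $\mathrm{EU}_a(\pi^{i-1})\le\mathrm{EU}_a(\pi^i)$. □

Under the hypotheses of Koller and Milch, the stage equilibria always exist. An agent has *perfect recall* if its decisions can be listed as $D_1,\dots,D_n$ with $Fa(D_i)\subseteq Pa(D_j)$ whenever $i<j$.

**Corollary 5.1** (Koller and Milch, 2003, Theorems 6.1 and 6.2). *Suppose that the relevance graph is acyclic, or that every agent has perfect recall. Then every stage of Algorithm 5.1 can be carried out, whatever the earlier choices, and the output is a Nash equilibrium.*

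**Proof.** In the acyclic case each stage game has one decision, and any optimal rule is an equilibrium. In the other case, draw the stage game as a tree that branches on the variables in topological order, with one information set for each decision and instantiation of its parents. This is a finite extensive game with perfect recall. Every such game has a Nash equilibrium in behavior strategies (Nash, 1950; Kuhn, 1953), and these strategies are precisely assignments of decision rules. In both cases Theorem 5.1 applies. □

## 6. Strategic relevance

Koller and Milch justify s-reachability by comparing it with the following numerical notion.

**Definition 6.1.** A decision $D$ *strategically relies* on $D'$ if there are profiles $\sigma,\sigma'$ differing only at $D'$, and a rule $\delta$ for $D$ optimal for $\sigma$, with this property: every rule for $D$ optimal for $\sigma'$ disagrees with $\delta$ at some instantiation of $Pa(D)$ that has positive probability under $\sigma$.

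### 6.1. Soundness

Soundness is the case of Section 4 in which $\mathcal C$ has one member.

**Theorem 6.1** (Koller and Milch, 2003, Theorem 5.1). *If $D'$ is not s-reachable from $D$, then $D$ does not strategically rely on $D'$.*

**Proof.** The case $D'=D$ is trivial. Otherwise $D'$ is remote from $\mathcal C=\{D\}$, and $\mathbf Z=Pa(D)$. Let $\sigma,\sigma'$ differ only at $D'$, and let $\delta,\delta'$ be optimal for them, respectively. Let $\delta^*$ follow $\delta$ where $P_\sigma(\mathbf z)>0$ and $\delta'$ elsewhere.

Suppose $P_{\sigma'}(\mathbf z)>0$. The function $v_{\sigma'}(\cdot,\mathbf z)$ depends only on what a rule does at $\mathbf z$. By Lemmas 4.2 and 4.3, it is maximized by $\delta'$, and also by $\delta$ if $P_\sigma(\mathbf z)>0$. So $\delta^*$ maximizes it, and $\delta^*$ is optimal for $\sigma'$. □

### 6.2. Completeness

The original proof of completeness has three cases and invokes the completeness of d-separation. One parity construction suffices. Like the original proof, ours needs nontrivial domains; a decision with only one action relies on nothing.

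**Theorem 6.2** (Koller and Milch, 2003, Theorem 5.2). *Suppose that every chance and decision variable has at least two values. If $D'$ is s-reachable from $D$, then the chance CPDs and utility functions can be chosen so that $D$ strategically relies on $D'$.*

**Proof.** Take an $Fa(D)$-open walk from $\widehat{D'}$ to some $U\in\mathcal U_D$. Say that $X$ *feeds* $Y$ if there is a directed path from $X$ to $Y$, possibly of length zero, in which no node before the last lies in $Pa(D)$. A *zigzag* is a sequence

$$\widehat{D'}=S_0,\ T_1,\ S_1,\ \dots,\ T_k,\ S_k,\ T_{k+1}=U,\ S_{k+1}=D\qquad(k\ge0)$$

in which $T_1,\dots,T_k\in Pa(D)$, no $S_i$ lies in $Pa(D)$, and each $T_j$ is fed by $S_{j-1}$ and $S_j$.

Our walk yields a zigzag. It avoids $D$, because an occurrence of $D$ would be a collider followed by a noncollider in $Pa(D)$. Its colliders $T_1,\dots,T_k$ therefore lie in $Pa(D)$. Cut the walk at these nodes. The first piece is a directed path from $S_0$, and the others have the form $T_j\leftarrow\cdots\leftarrow S_j\to\cdots\to T_{j+1}$. Finally, $D$ feeds $U$, since no descendant of $D$ lies in $Pa(D)$.

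Choose a zigzag with $k$ minimal. Then $S_i$ feeds $T_j$ only if $i\in\{j-1,j\}$. Indeed, $i<j-1$ or $j<i\le k$ would let us delete the terms between $S_i$ and $T_j$, and $j<i=k+1$ would give a directed cycle.

Let $\mathbf N$ be the set of nodes that feed some $T_j$, and put $I(X)=\{i:S_i\text{ feeds }X\}$. If $X$ feeds $T_j$, then $X=T_j$ or $X\notin Pa(D)$, so whatever feeds $X$ also feeds $T_j$. Hence $I(X)\subseteq\{j-1,j\}$. It follows that $I(T_j)=\{j-1,j\}$, and that $I(S_i)=\{i\}$ for $1\le i\le k$. In particular, all the $S_i$ are distinct. The nodes $S_0$ and $S_{k+1}$ are fed only by themselves, so $I(S_i)=\{i\}$ for them too.

Label two values of each variable 0 and 1, and read any other value as 0 when it is used as an input. Utility variables get the domain $\{0,1\}$. Define the CPDs and rules as follows.

- $S_0$ is a constant $b\in\{0,1\}$, and $S_1,\dots,S_k$ are independent fair bits. The rule for $D$ is arbitrary.
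- Every node outside $\mathbf N$ is 0. This includes all utility variables except $U$, and all parents of $D$ except $T_1,\dots,T_k$.
- For any other node $X$, the set $I(X)$ is the union of the sets $I(Y)$ over its parents $Y\notin Pa(D)$, all of which lie in $\mathbf N$. Since $|I(X)|\le2$, we can choose at most two of these parents whose sets partition $I(X)$. Let $X$ be their sum modulo 2, an empty sum being 0.

The constant $b$ enters only the rule for $D'$. We have therefore defined one MAID and two profiles $\sigma_0,\sigma_1$ that differ only at $D'$.

By induction in topological order, $X=\bigoplus_{i\in I(X)}S_i$ for every $X\in\mathbf N$, whatever rule $D$ uses. Thus $T_j=S_{j-1}\oplus S_j$. Under $\sigma_b$, the parents of $D$ are all 0 exactly when $S_1,\dots,S_k$ all equal $b$. This event has probability $2^{-k}$, and on it $U=b\oplus D$. By Lemma 4.3, a rule optimal for $\sigma_0$ plays 1 there with probability 1, while a rule optimal for $\sigma_1$ plays 1 there with probability 0. So $D$ strategically relies on $D'$. □

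## 7. Related work

The closest work is Koller and Milch (2003), and we know of no earlier simplification of their proof. They first characterize optimality at one decision (their Lemma 5.1). They then prove two preservation results, one of which allows repairs on null events (Lemmas 6.1 and 6.2). Perfect recall orders each agent's decisions (Lemma 6.3 and Corollary 6.2), and an induction along this order extends preservation to several decisions (Lemma 6.4). A second induction, over components, finishes the proof.

Our Lemma 4.1 removes the repairs, the ordering and the first induction from this route. The rest of our argument follows their lead. Lemma 4.3 is a version of their Lemma 5.1 for several decisions. The use of full mixing to compare supports is theirs, and so is the device of undoing a deviation one component at a time.

For a single agent with limited memory, Nilsson and Lauritzen (2000) show that optimizing one decision at a time from the uniform strategy succeeds under a graphical condition called solubility. Detwarasiti and Shachter (2005) study improvement over sets of decisions for teams with a common payoff. We have not compared their results with ours in detail, and claim no priority in the common-payoff case. Conditioning on what all decision makers know is a familiar idea in decentralized control; see Nayyar et al. (2013). What Lemma 4.1 adds is that strong connectivity of the relevance graph forces the common observations to be sufficient.

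Milch and Koller (2008) weaken perfect recall to *sufficient recall*, which asks that each agent's part of the relevance graph be acyclic. Hammond et al. (2021) define subgames of a MAID and relate them to the components, citing Koller and Milch for backward induction. Hammond et al. (2023) prove that equilibria in decision rules exist under sufficient recall, and Fox et al. (2023) show that they may fail to exist for forgetful agents. Theorem 5.1 does not assume sufficient recall, which already fails in Example 4.1.

Parity constructions are a known tool in completeness proofs for graphical criteria; see Geiger and Pearl (1990), Everitt et al. (2021) and van Merwijk et al. (2022). Theorem 6.2 uses this idea, with the sets $I(X)$ accounting for overlaps between paths.

## 8. Discussion and future work

The decomposition theorem has two independent parts. That stage equilibria combine into a global equilibrium follows from the graph and the fully mixed start. That stage equilibria exist is a separate question, and it is the only place where recall is used.

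Without an assumption on recall, a run may reach a stage that has no equilibrium. We do not claim that the whole game then has none. It would be useful to know for which diagrams some run succeeds whenever an equilibrium exists.

We have also assumed that every stage is solved exactly. By (3), an error at $\mathbf z$ is weighted by the probability of $\mathbf z$, which may grow in later stages. This suggests measuring the accuracy of an approximate stage solution conditionally on the common observations.
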